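# A Lie Bracket Test for Aliasing of Exosystem Disturbances in Sampled Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the disturbance generated by an unknown linear exosystem can be recovered from uniformly sampled states, with no bound on its frequencies or its order. The plant is known, analytic, control-affine, forward complete, and strongly accessible under every disturbance. We call it *modulating* if an auxiliary linear system built from its Lie brackets is left invertible. For one disturbance channel, or any number of matched channels, this property gives a dichotomy that does not depend on the sampling period. If it fails, two distinct exosystem signals produce the same samples under every input. If it holds, arbitrarily small random perturbations of the input levels and switching times almost surely identify a disturbance of order $n$ on $r$ channels from $n(r+1)+1$ noise-free sampling intervals of one trajectory. For several unmatched channels, the property gives identification outside an algebraic exceptional set, which can be nonempty. For a 6-DOF lander, rotational disturbances are identifiable at every sampling period, while translational ones have aliases at every sampling period.

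## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $n_x,\ m,\ r$ | numbers of states, inputs, and disturbance channels |
| $\delta,\ x_k$ | sampling period and sampled state $x(k\delta)$ |
| $[V,W]$ | Lie bracket $(\partial_xW)V-(\partial_xV)W$ |
| $\mathrm{ad}_fV$ | $[f,V]$ |
| $\Phi^*W$ | pullback $(\partial_x\Phi)^{-1}(W\circ\Phi)$ |
| $Fc,\ ga$ | the vector fields $\sum_jc_jF_j$ and $\sum_ia_ig_i$ |
| $\mathbf d$ | a jet, that is, a sequence $(d^{(0)},d^{(1)},\dots)$ in $\mathbb R^r$ |
| $\mathbf d(t)$ | the jet $(d(t),\dot d(t),\dots)$ of a signal $d$ |
| $\mathcal X_n$ | exosystem signals of order at most $n$ |

## II. Introduction

A vehicle that meets an unmodeled disturbance must learn it from the trajectory it is flying. Its sensors report at a fixed rate, and a gust or a structural vibration need not be slow compared with that rate. A disturbance model can then fit every measurement and still be wrong between measurements.

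Building on data-guided regulation [1], Rahimi and Mesbahi [2] study a known nonlinear plant driven by an unknown exosystem $\dot\theta=\tilde S\theta$. Their DG-RAN algorithm subtracts a trapezoidal approximation of the plant dynamics from each state increment and neglects the quadrature error. It then estimates $e^{\delta\tilde S}$ and recovers $\tilde S$ by a matrix logarithm. This last step cannot separate frequencies that differ by a multiple of $2\pi/\delta$. The neglected error, however, depends on the motion between samples. We ask for which plants the samples retain enough of that motion to remove the ambiguity.

Aliasing has mostly been studied for unknown plants. Yue et al. [3] treat linear systems, and Zeng et al. [4] obtain a critical sampling period for autonomous nonlinear systems with suitable Koopman invariant subspaces. Closest in spirit is the work of Sontag, Wang and Megretski [5]. They identify generic bilinear systems from continuous output records using pulses of varying width, and show that pulses tied to a sampling grid can fail. Unknown-input reconstruction [6] and online frequency identification [7] use continuous measurements. Random sampling [8] removes aliasing by changing the sensor clock. The sample counts of Aeyels [9] and Sontag [10] concern, respectively, generic systems and parameters that some experiment can distinguish. They do not decide whether a given plant has aliases.

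That a nonlinearity moves signals between frequency bands is the classical principle of heterodyning, and nonlinearity is also known to help in inverse problems for wave equations [11]. We are not aware of an earlier characterization of the control systems in which it removes disturbance aliasing.

### A. Statement of contribution

Under Assumptions 1 and 3 below, the contributions are as follows.

1. We give a Lie bracket test that does not involve $\delta$. For one disturbance channel, or for matched channels, it is necessary and sufficient for the absence of aliases. In particular, a single-input plant with an input disturbance has aliases exactly when it is locally affine in suitable coordinates.
2. In these two cases, when the test holds, a randomized procedure identifies the disturbance almost surely and stops by itself after $n(r+1)+1$ intervals. The fit is almost surely Lipschitz stable on bounded parameter sets.
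3. For arbitrary channels, the test characterizes first-order visibility of small disturbances. It also gives identification of every exosystem signal whose jets at the sampling instants avoid one algebraic hypersurface.

### B. Outline

Section III formulates the problem. Section IV introduces modulating systems and constructs aliases when the test fails. Section V presents the identification procedure and the main theorem. Section VI treats the lander of [2] and shows the limits of the results, and Section VII concludes.

## III. Problem Statement

Consider the plant

$$\dot x=f(x)+\sum_{i=1}^m u_i\,g_i(x)+\sum_{j=1}^r d_j(t)\,F_j(x),\qquad x\in\mathbb R^{n_x}.\tag{1}$$

**Assumption 1.** The vector fields $f,g_i,F_j$ are known and real analytic, and $F_1,\dots,F_r$ are linearly independent over $\mathbb R$. Solutions exist for all forward time under locally bounded measurable $u$ and $d$. The controller observes only the samples $x_k$.

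A time-invariant analytic inner feedback loop may be included in $f$.

Let $\mathcal X_n$ be the set of signals $d:\mathbb R\to\mathbb R^r$ with $p(\partial_t)d=0$ for some monic real polynomial $p$ of degree $n$. We call these *exosystem signals*, and the least such $n$ is the *order* of $d$. They include the disturbances of [2], where the $F_j$ are constant. We parameterize $\mathcal X_n$ analytically as $d_\vartheta$, where $\vartheta\in\mathbb R^{n(r+1)}$ lists the coefficients of $p$ and the values $d(0),\dots,d^{(n-1)}(0)$.

**Definition 2.** Two distinct signals are *aliases* at period $\delta$ if they produce the same sequence $(x_k)$ for every initial state and every locally bounded input.

By induction on $k$, aliases also produce the same data under any controller driven by the samples.

### A. The Bracket Algebra

Regard the entries $d_j^{(k)}$ of a jet as indeterminates, write $d_j=d_j^{(0)}$, and let $T$ be the derivation with $Td_j^{(k)}=d_j^{(k+1)}$. We consider polynomials $W$ in these indeterminates whose coefficients are analytic vector fields, so that $W(\mathbf d)$ is a vector field for each jet $\mathbf d$. Set

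$$\mathcal DW=TW+[f+Fd,\,W].\tag{2}$$

Let $\mathcal W$ be the smallest real Lie algebra that contains $g_1,\dots,g_m$ and is closed under $\mathcal D$. Since $\mathcal D$ is a derivation of the bracket, $\mathcal W$ is generated by the elements $\mathcal D^lg_i$.

**Assumption 3.** For every $x$ and $\mathbf d$, the vectors $W(\mathbf d)(x)$, $W\in\mathcal W$, span $\mathbb R^{n_x}$.

This is the strong accessibility rank condition [12] for the disturbed plant. Assumptions 1 and 3 hold throughout.

**Definition 4.** The disturbance is *bracket-matched* if $F_j\in\mathcal W$ for all $j$. A jet $\mathbf d$ is *separated* if the equalities $W(\tilde{\mathbf d})=W(\mathbf d)$ for all $W\in\mathcal W$ imply $\tilde{\mathbf d}=\mathbf d$.

Bracket-matching includes the matched case, by which we mean that each $F_j$ is a constant combination of the $g_i$. It also covers directions such as $[g_1,g_2]$.

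## IV. Modulating Nonlinear Systems

We now state the test, relate it to $\mathcal W$, and derive the consequences of passing and failing it.

For an analytic vector field $V$, put $\mathsf AV=[V,f]$ and $\mathsf CV=([V,g_1],\dots,[V,g_m])$. The auxiliary linear system

$$\dot V=\mathsf AV+F\gamma,\qquad Y=\mathsf CV\tag{3}$$

has a vector field as its state and $\gamma\in\mathbb R^r$ as its input. Its Markov parameters are $M_k=\mathsf C\mathsf A^kF$. Consider the equations

$$\sum_{l=0}^kM_{k-l}\,\gamma^{(l)}=0,\qquad k=0,1,2,\dots\tag{4}$$

**Definition 5.** The plant is *modulating* if, for some $\nu$, the equations (4) with $k\le\nu$ force $\gamma^{(0)}=0$.

This is the Sain–Massey condition [13] for left invertibility of (3). For $r=1$ it says that

$$[\mathrm{ad}_f^kF_1,\,g_i]\not\equiv0\quad\text{for some }k\text{ and }i.$$

We use two consequences of the definition. If the plant is modulating, shifting indices shows that the equations with $k\le K$ force $\gamma^{(0)}=\dots=\gamma^{(K-\nu)}=0$.

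If it is not, the whole system (4) has a solution with $\gamma^{(0)}\ne0$. Indeed, the segments $(\gamma^{(0)},\dots,\gamma^{(l)})$ that extend to solutions of the equations $k\le K$ form finite-dimensional spaces that decrease with $K$. These stabilize at a space $P_l$. The truncation $P_{l+1}\to P_l$ is onto, and $P_0\neq0$.

Write $L_W$ for the degree-one part of the polynomial $W$.

**Lemma 6.**

(a) Let $d,\gamma,V$ be formal power series in $t-t_0$ satisfying

$$\dot V+[f+Fd,\,V]=F\gamma.\tag{5}$$

For $W\in\mathcal W$, put $W_0=W(\mathbf d(t))$ and $W_1=\partial_\epsilon W(\mathbf d(t)+\epsilon\boldsymbol\gamma(t))|_{\epsilon=0}$. If $\mathsf CV=0$, then $W_1+[V,W_0]=0$.

(b) If a jet $\boldsymbol\gamma$ solves all of (4), then $L_W(\boldsymbol\gamma)=0$ for all $W\in\mathcal W$. Conversely, if $L_W(\boldsymbol\gamma)=0$ for all $W=\mathcal D^lg_i$ with $l\le K+1$, then $\boldsymbol\gamma$ solves (4) for $k\le K$.

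*Proof.* For any solution of (5), let $R_W=W_1+[V,W_0]$. The operator $\nabla=\partial_t+[f+Fd,\cdot\,]$ is a derivation of the bracket, and

$$\nabla V=F\gamma,\qquad(\mathcal DW)_0=\nabla W_0,\qquad(\mathcal DW)_1=\nabla W_1+[F\gamma,W_0].$$

Together with the Jacobi identity, this gives

$$R_{g_i}=[V,g_i],\qquad R_{[W,Z]}=[R_W,Z_0]+[W_0,R_Z],\qquad R_{\mathcal DW}=\nabla R_W.$$

Part (a) follows by induction.

For (b), take $d=0$, let $\gamma$ have jet $\boldsymbol\gamma$ at $t_0$, and solve (5) formally with $V(t_0)=0$. Then $R_W(t_0)=L_W(\boldsymbol\gamma)$, and $\mathsf CV^{(k+1)}(t_0)$ is the left side of (4). The first claim follows from (a). For the second, $\nabla^l[V,g_i]$ vanishes at $t_0$ for $l\le K+1$. By induction on $l$, so does $\partial_t^l[V,g_i]$. ∎

Thus the test concerns only the linear parts of the brackets. The next theorem shows that it nevertheless gives global injectivity.

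**Theorem 7.** Suppose that the plant is modulating.

(i) There is a nonzero real polynomial $\Delta$ in finitely many jet variables such that every jet with $\Delta(\mathbf d)\neq0$ is separated.

(ii) If $r=1$ or the disturbance is bracket-matched, then every jet is separated.

*Proof of (i).* Applying a real linear functional $\lambda$ on vector fields to the coefficients of $W$ gives a real polynomial $\lambda W$. Let $\mathcal A$ be the real algebra generated by $1$ and all $\lambda W$ with $W\in\mathcal W$, and let $E$ be its field of fractions. By (2),

$$\lambda(\mathcal DW)=T(\lambda W)+\lambda[f,W]+\sum_jd_j\,\lambda[F_j,W].\tag{6}$$

The maps $\lambda[f,\cdot\,]$ and $\lambda[F_j,\cdot\,]$ are again linear functionals. Hence $T\mathcal A\subset\mathcal A+\sum_jd_j\mathcal A$, and $T$ maps $E$ into $H=E+\sum_jd_jE$.

*Step 1: any $r\nu+1$ jet variables are algebraically dependent over $E$.* Take $K\ge\nu$. The polynomials $\lambda(\mathcal D^lg_i)$ with $l\le K+1$ involve only the $r(K+1)$ entries of $d^{(0)},\dots,d^{(K)}$. By Lemma 6(b), their linear parts have a common kernel of dimension at most $r\nu$. So $r(K+1)-r\nu$ of them have independent linear parts and are therefore algebraically independent. The field $\mathbb R(d^{(0)},\dots,d^{(K)})$ thus has transcendence degree at most $r\nu$ over a subfield of $E$. Since $K$ is arbitrary, the claim follows.

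*Step 2: every $d_j$ lies in $E$.* Suppose that, say, $d_1\notin E$. Let $v_0,v_1,\dots$ be new indeterminates, and choose an $E$-linear map $\pi:H\to E[v_0,v_1,\dots]$ with $\pi(1)=1$ and $\pi(d_1)=v_0$. Then $\pi T$ is a derivation from $E$ into this ring. Extend it to a derivation $T'$ of the ring by setting $T'v_k=v_{k+1}$. Define a homomorphism of real algebras by

$$\psi:\mathbb R[\mathbf d]\to E[v_0,v_1,\dots],\qquad\psi(d_j^{(k)})=T'^k\pi(d_j).$$

It satisfies $\psi T=T'\psi$.

We claim that $\psi(\lambda W)=\lambda W$ for all $\lambda$ and all $W\in\mathcal W$. This holds for $W=g_i$. It passes from $W$ and $Z$ to $[W,Z]$, because $\lambda[W,Z]$ is a finite sum of products $(\lambda'W)(\lambda''Z)$. It passes from $W$ to $\mathcal DW$, because (6) gives

$$\psi(\lambda\mathcal DW)=\pi T(\lambda W)+\lambda[f,W]+\sum_j\pi(d_j)\lambda[F_j,W]=\pi(\lambda\mathcal DW)=\lambda\mathcal DW.$$

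So $\psi$ fixes $\mathcal A$ and sends $d_1^{(k)}$ to $v_k$. The variables $d_1^{(k)}$, $k\ge0$, are therefore algebraically independent over $\mathcal A$, and hence over $E$. This contradicts Step 1.

*Step 3.* Let $\Delta\in\mathcal A\setminus\{0\}$ be a common denominator of $d_1,\dots,d_r$. The ring $\mathcal A[1/\Delta]$ contains each $d_j$, so it is closed under $T$ and contains every $d_j^{(k)}$. If $W(\tilde{\mathbf d})=W(\mathbf d)$ for all $W$, then each element of $\mathcal A$ has the same value at the two jets. When $\Delta(\mathbf d)\ne0$, it follows that $\tilde{\mathbf d}=\mathbf d$.

*Proof of (ii).* For any plant with $r=1$ there are two possibilities.

The first is that all $\mathcal D^lg_i$, and hence all elements of $\mathcal W$, are independent of $\mathbf d$. By Lemma 6(b), every jet then solves (4), so the plant is not modulating.

The second is that some $W=\mathcal D^kg_i$ is independent of $\mathbf d$ while $\mathcal DW$ is not. Then $[F_1,W]\neq0$, and by induction

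$$\mathcal D^{l+1}W=d^{(l)}[F_1,W]+\big(\text{a polynomial in }d^{(0)},\dots,d^{(l-1)}\big).\tag{7}$$

This triangular form separates every jet. By Lemma 6(b), it also forces every solution of (4) to vanish. So the second possibility occurs exactly when the plant is modulating.

Now let the disturbance be bracket-matched. Every $W\in\mathcal W$ has a finite expansion

$$W(\mathbf d+\mathbf v)=\sum_aQ_a(\mathbf v)\,W_a(\mathbf d),$$

with real polynomials $Q_a$ and $W_a\in\mathcal W$. Indeed, the $g_i$ have such expansions, and brackets preserve this form. The expansion of $\mathcal DW$ is

$$\sum_a\Big((TQ_a)W_a+Q_a\,\mathcal DW_a+Q_a\sum_jv_j[F_j,W_a]\Big),$$

and $[F_j,W_a]\in\mathcal W$.

Suppose that $\mathbf d$ and $\mathbf d+\boldsymbol\gamma$ give the same value to every element of $\mathcal W$. The expansion with $\mathbf v=k\boldsymbol\gamma-\mathbf d$ yields $W(k\boldsymbol\gamma)=W((k+1)\boldsymbol\gamma)$ for all integers $k$. The polynomial $s\mapsto W(s\boldsymbol\gamma)$ is therefore constant, so $L_W(\boldsymbol\gamma)=0$. By Lemma 6(b), $\boldsymbol\gamma$ solves (4), and hence $\boldsymbol\gamma=0$. ∎

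We next consider plants that fail the test. The first construction uses controlled invariant subspaces, as in linear geometric control [14].

**Theorem 8.** Suppose that the plant is not modulating, and let $\delta>0$.

(i) There is a nonzero $\delta$-periodic trigonometric polynomial $\gamma$ such that, under the disturbance $\epsilon\gamma$, we have $\partial_\epsilon x_k|_{\epsilon=0}=0$ for all $k$, $x_0$ and $u$.

(ii) If the disturbance is bracket-matched, then $d$ and $d+\epsilon\gamma$ are aliases for every $d$ and every $\epsilon\neq0$.

(iii) If $r=1$, then for every $\rho>0$ there is a $\delta$-periodic $d\in\mathcal X_{n_x+1}$ with $\max|d|=\rho$ such that $d$ and $-d$ are aliases.

*Proof of (i) and (ii).* Let $\mathcal V$ be the space of initial values $V(0)$ of formal solutions $(V,\gamma)$ of (3) with zero output. Clearly $\mathsf C\mathcal V=0$. Since $(\dot V,\dot\gamma)$ is again such a solution, $\mathsf A\mathcal V\subset\mathcal V+F\mathbb R^r$. Applying the same observation to a solution of (4) with $c=\gamma^{(0)}\neq0$ shows that $0\neq Fc\in\mathcal V$.

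The space $\mathcal V$ is finite-dimensional. To see this, choose $W^1,\dots,W^{n_x}\in\mathcal W$ such that the fields $Z^i=W^i(\mathbf 0)$ form a basis at $x=0$. By Lemma 6(a), for $V\in\mathcal V$ the bracket $[V,Z^i]$ lies in the span of the finitely many coefficients of $L_{W^i}$. So the linear map

$$V\mapsto\big(V|_{x=0},\,[V,Z^1],\dots,[V,Z^{n_x}]\big)$$

sends $\mathcal V$ into a finite-dimensional space. A field in its kernel vanishes at the origin and is invariant under the flows of the $Z^i$. It therefore vanishes near the origin, and everywhere by analyticity. So the map is injective.

Let $\kappa=\dim\mathcal V$. Choose a linear map $\mathsf K:\mathcal V\to\mathbb R^r$ such that $\mathsf A_{\mathsf K}=\mathsf A+F\mathsf K$ maps $\mathcal V$ into itself. Put

$$\chi(s)=\det(sI-\mathsf A_{\mathsf K}),\qquad P(s)=\operatorname{adj}(sI-\mathsf A_{\mathsf K})Fc,\qquad\sigma(t)=\sin^{2\kappa}(\pi t/\delta),$$

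and define

$$V=P(\partial_t)\sigma,\qquad\gamma=\mathsf KV+c\,\chi(\partial_t)\sigma.$$

Since $(sI-\mathsf A_{\mathsf K})P(s)=\chi(s)Fc$, this pair solves (3) with zero output. Moreover, $V(k\delta)=0$ for all $k$. The lowest Taylor term of $V$ at $t=0$ is that of $Fc\,\sigma^{(\kappa-1)}$, so $V\not\equiv0$. If $\gamma$ were zero, (3) would force all derivatives of $V$ to vanish at $t=0$. Hence $\gamma\not\equiv0$.

Let $x(t)$ be a trajectory of $X=f+gu+F(d+\epsilon\gamma)$. We have $[V,X]=[V,f]$ when $d=0$ and $\epsilon=0$. In the bracket-matched case this holds for all $d$ and $\epsilon$, because Lemma 6(a) with $W=F_j$ gives $[V,F_j]=0$. In either situation, $v(t)=V(t)(x(t))$ satisfies

$$\dot v=(\partial_xX)\,v+F\gamma,\qquad v(0)=0.$$

This is the variational equation, so $\partial_\epsilon x_k=v(k\delta)=0$. This proves (i), and integration in $\epsilon$ proves (ii).

*Proof of (iii).* By the proof of Theorem 7(ii), all elements of $\mathcal W$ are independent of $\mathbf d$. For an analytic $d$, let $\Phi^d_t$ be the flow of (1) from time $0$ to time $t\ge0$ with $u=0$. For $W\in\mathcal W$, the $l$th time derivative of $(\Phi_t^d)^*W$ at $t=0$ is $\mathcal D^lW$. By analyticity, $(\Phi^d_t)^*W$ does not depend on $d$.

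Choose an $(n_x+1)$-dimensional space of $\delta$-periodic trigonometric polynomials that is closed under differentiation. It lies in $\mathcal X_{n_x+1}$. The Borsuk–Ulam theorem says that a continuous map from an $n_x$-sphere to $\mathbb R^{n_x}$ agrees at some antipodal pair. So this space contains a $d$ with $\max|d|=\rho$ and $\Phi^d_\delta(0)=\Phi^{-d}_\delta(0)$.

Choose fields $W^i\in\mathcal W$ that form a basis at this common point. Their common pullbacks form a basis at the origin, and both maps $\Phi^{\pm d}_\delta$ carry the flows of the pullbacks to the flows of the $W^i$. The two maps therefore agree near the origin, and hence everywhere.

Fix $x_0$ and a partition of $[0,\delta]$, and let $u$ be piecewise constant on that partition. For small input levels, the solution of

$$\dot y=\sum_iu_i(t)\,\big((\Phi^d_t)^*g_i\big)(y),\qquad y(0)=x_0,$$

exists on $[0,\delta]$. This equation is the same for $d$ and $-d$, and the two plant trajectories are $\Phi^{\pm d}_t(y(t))$. Their endpoints therefore coincide. The equality extends to all levels by analyticity, to bounded measurable inputs by approximation, and to later intervals by periodicity. ∎

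## V. Data-Guided Identification at an Arbitrary Sampling Period

We now turn separation of jets into identification from one trajectory. On each sampling interval, the input consists of $n_x+3$ constant pieces. Its switching times and levels form a point $w$ of the connected open set

$$\mathcal P=\{0<s_1<\dots<s_{n_x+2}<\delta\}\times\mathbb R^{m(n_x+3)}.$$

Inputs with fewer pieces are included by repeating levels. Let $\Psi_k(\xi,w,d)$ be the state at time $(k+1)\delta$ reached from $x(k\delta)=\xi$. For a candidate $d_\vartheta$, the residual

$$e_k(\vartheta)=\Psi_k(x_k,w_k,d_\vartheta)-x_{k+1}$$

uses the exact flow in place of a quadrature rule. Put $N_\ell=\ell(r+1)+1$.

**Algorithm 1 (Dithered exosystem identification).**

1. On interval $k$, apply a random $w_k\in\mathcal P$ whose conditional law, given the past, has a Lebesgue density.
2. For $\ell=0,1,2,\dots$, after $N_\ell$ intervals, test whether some $d_\vartheta\in\mathcal X_\ell$ has $e_k(\vartheta)=0$ for all $k<N_\ell$.
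3. At the first success, stop and return such a signal.

The law in Step 1 may have arbitrarily small support. For example, one may slightly perturb the command of any sampled-data controller. The true disturbance is fixed in advance.

### A. Informativity of One Sampling Interval

We use Krener's theorem [15] in the following form. Suppose that a family of smooth vector fields on $\mathbb R^N$ generates a Lie algebra of full rank at a point. Then the set reached from that point by following at most $N$ of the fields forward, in total time below any given positive bound, has nonempty interior.

The conjugating map in the next proof follows the idea behind uniqueness of minimal realizations [16].

**Lemma 9.** Fix $k$ and $\xi$, and let $d,\tilde d,\gamma$ be analytic signals on $\mathbb R$.

(a) If $\Psi_k(\xi,w,d)=\Psi_k(\xi,w,\tilde d)$ for all $w\in\mathcal P$, and the jet $\mathbf d((k+1)\delta)$ is separated, then $\tilde d=d$.

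(b) Let the plant be modulating. Suppose that $d=0$, or $r=1$, or the disturbance is bracket-matched. If $\partial_\epsilon\Psi_k(\xi,w,d+\epsilon\gamma)|_{\epsilon=0}=0$ for all $w\in\mathcal P$, then $\gamma=0$.

*Proof.* Shift time so that $k=0$. Write $X^a=f+ga+Fd(t)$, and define $\tilde X^a$ likewise with $\tilde d$. The Lie algebra generated by the fields $\partial_t+X^a$, $a\in\mathbb R^m$, contains every $W(\mathbf d(t))$. By Assumption 3, it has full rank on $\mathbb R^{1+n_x}$.

Krener's theorem gives $\tau\in(0,\delta)$ and a nonempty open set $O$, each point of which is reached at time $\tau$ under $d$ with at most $n_x+1$ input pieces. Continue such an input with level $a$ on $[\tau,s)$ and level $0$ on $[s,\delta)$. The resulting input belongs to $\mathcal P$. For fixed $a$, the points $(s,x(s))$ with $\tau<s<\delta$ and $x(\tau)\in O$ fill a nonempty open set $U_a$.

(a) Define $G(s,y)$ by flowing from $y$ at time $s$ to time $\delta$ along $X^0$, and then back to time $s$ along $\tilde X^0$. This map is analytic on an open set containing $\{\delta\}\times\mathbb R^{n_x}$, and $G(\delta,y)=y$. Let $\Omega$ be the component of its domain that contains this hyperplane.

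Let $x(s)$ and $\tilde x(s)$ be the trajectories under $d$ and $\tilde d$ when the level $a$ is held after time $\tau$. Equality of the endpoints for each switching time $s$ shows that $G(s,x(s))$ is defined and

$$G(s,x(s))=\tilde x(s),\qquad\tau<s\le\delta.$$

Each curve $(s,x(s))$ ends on the hyperplane, so $U_a\subset\Omega$. Differentiation in $s$ gives

$$\partial_sG+(\partial_yG)\,X^a=\tilde X^a\circ G$$

on $U_a$. By analyticity this holds on all of $\Omega$, for every $a$.

Thus $(s,y)\mapsto(s,G(s,y))$ carries $\partial_t+X^0$ to $\partial_t+\tilde X^0$ and each $g_i$ to itself. It therefore carries their brackets to the corresponding brackets:

$$(\partial_yG)\,W(\mathbf d(s))=W(\tilde{\mathbf d}(s))\circ G,\qquad W\in\mathcal W.$$

At $s=\delta$ this reads $W(\mathbf d(\delta))=W(\tilde{\mathbf d}(\delta))$. The jets agree by separation, and the signals agree by analyticity.

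(b) Let $\Phi^\epsilon_s$ be the flow from time $s\le\delta$ to time $\delta$ with $u=0$ and disturbance $d+\epsilon\gamma$. The field

$$V(s)=-(\partial_x\Phi_s^0)^{-1}\,\partial_\epsilon\Phi_s^\epsilon|_{\epsilon=0}$$

is analytic for $s\le\delta$ and all $x$, and $V(\delta)=0$. By the chain rule, the hypothesis says that $\partial_\epsilon x(s)|_{\epsilon=0}=V(s)(x(s))$ along the inputs above.

Comparison with the variational equation gives $\dot V+[X^a,V]=F\gamma$ on $U_a$, and hence everywhere. Since $a$ is arbitrary, (5) holds and $\mathsf CV=0$.

If $r=1$, Lemma 6(a) at $t_0=\delta$ and the form (7) give $\boldsymbol\gamma(\delta)=0$. In the other two cases $[Fd,V]=0$, either trivially or by Lemma 6(a) with $W=F_j$. Then (5) reduces to (3), so $\boldsymbol\gamma(\delta)$ solves (4) and vanishes. In all cases $\gamma=0$ by analyticity. ∎

### B. Finite Convergence of the Algorithm

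The next proof is a dimension count of the kind used in [9, 10]. It applies along one trajectory because Lemma 9 holds from every starting state.

**Theorem 10.** Let $d$ be an exosystem signal of order $n$ whose jets at $\delta,2\delta,\dots,N_n\delta$ are separated. Then, almost surely, Algorithm 1 stops after exactly $N_n$ intervals and returns $d$.

*Proof.* We may imagine that probing continues after stopping. Fix $\ell\le n$, put $q=\ell(r+1)$, and let $\Theta\subset\mathbb R^q$ be the open set on which $d_\vartheta\neq d$. It suffices to show that, almost surely, no $\vartheta\in\Theta$ has $e_0(\vartheta)=\dots=e_q(\vartheta)=0$.

We use an elementary fact. The zero set of a nonzero analytic function $\phi$ on a connected analytic manifold is covered by countably many connected analytic submanifolds of lower dimension. Indeed, within a chart, every zero lies in one of the hypersurfaces $\{\partial^\alpha\phi=0,\ \operatorname{grad}\partial^\alpha\phi\ne0\}$. In dimension zero, the zero set is empty.

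Suppose that the parameters in $\Theta$ surviving $k$ intervals are covered by countably many connected analytic submanifolds of $\Theta$ of dimension at most $q-k$. This is true for $k=0$. Choose a point $\vartheta_M$ in each such manifold $M$. By Lemma 9(a), the analytic map

$$w\mapsto\Psi_k(x_k,w,d_{\vartheta_M})-\Psi_k(x_k,w,d)$$

is not identically zero on $\mathcal P$. So, for almost every $w_k$, the residual $e_k$ is not identically zero on any $M$. The fact above then gives the covering property for $k+1$. After $q+1$ intervals, nothing survives.

The set of $(w_0,\dots,w_q)$ that leave a survivor is a projection of a $\sigma$-compact set, and hence is Borel. By the induction and Fubini's theorem, it is Lebesgue null. The joint law of the $w_k$ is absolutely continuous, so this set has probability zero. ∎

**Proposition 11.** Let the plant be modulating, with $r=1$ or a bracket-matched disturbance. Let $d=d_{\vartheta_*}\in\mathcal X_n$ have order exactly $n$, and put $e=(e_0,\dots,e_{N_n-1})$. Almost surely, for each closed ball $\mathcal B\ni\vartheta_*$ there is a constant $C$ such that

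$$\|\vartheta-\vartheta_*\|\le C\,\|e(\vartheta)\|,\qquad\vartheta\in\mathcal B.$$

Consequently, for the realized input, errors of size $\varepsilon\le1$ in the recorded states cause an $O(\varepsilon)$ error in the least-squares estimate over $\mathcal B$. The constants depend on the disturbance, the realized experiment and $\mathcal B$.

*Proof.* A parameter direction $\zeta$ induces a variation $\gamma$ of $d$ and a variation $p_1$ of $p$. They satisfy $\deg p_1<n$ and $p_1(\partial_t)d+p(\partial_t)\gamma=0$. If $\gamma=0$, minimality of $n$ gives $p_1=0$, and the variations of the initial values vanish too. So $\zeta\ne0$ implies $\gamma\neq0$.

Given the past, take a nonzero $\zeta$ in the common kernel of the differentials of $e_0,\dots,e_{k-1}$ at $\vartheta_*$, if there is one. By Lemma 9(b) and analyticity in $w_k$, almost surely $\partial_\vartheta e_k(\vartheta_*)\zeta\neq0$. The kernel thus loses a dimension at each step, so $\partial_\vartheta e(\vartheta_*)$ is injective. This gives the inequality near $\vartheta_*$.

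By minimality, $\vartheta_*$ is the only parameter representing $d$. By Theorem 7(ii) and the proof of Theorem 10, it is almost surely the only zero of $e$. Compactness gives the inequality on the rest of $\mathcal B$.

Finally, the measurement errors change $e$ by at most $C'\varepsilon$ uniformly on $\mathcal B$. A minimizer $\hat\vartheta$ of the perturbed residual norm therefore has $\|e(\hat\vartheta)\|\le2C'\varepsilon$. ∎

We can now state the main result.

**Theorem 12.** Let Assumptions 1 and 3 hold.

(I) If $r=1$ or the disturbance is bracket-matched, the following are equivalent.

- (a) The plant is modulating.
- (b) For some $\delta>0$, no two exosystem signals are aliases.
- (c) For every $\delta>0$, every $x_0$, and every exosystem signal $d$, Algorithm 1 almost surely returns $d$ after $n(r+1)+1$ intervals, where $n$ is the order of $d$.

(II) For arbitrary channels and any $\delta>0$, the plant is modulating if and only if no nonzero exosystem signal is invisible to first order in the sense of Theorem 8(i).

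(III) For arbitrary channels and a modulating plant, the conclusion of (c) holds whenever $\Delta(\mathbf d(k\delta))\neq0$ for $1\le k\le N_n$. There is an $n_0$, depending only on the plant, such that for every $\delta>0$ and $n\ge n_0$ this condition holds for almost every $\vartheta\in\mathbb R^{n(r+1)}$.

*Proof.* In (I), Theorems 7(ii) and 10 give (a)⇒(c). Aliases give the same law for the output of the algorithm, so (c)⇒(b). Theorem 8(ii) and (iii) give (b)⇒(a).

Part (II) combines Theorem 8(i) with Lemma 9(b) for $d=0$.

The first claim of (III) follows from Theorems 7(i) and 10. For the second, choose $n_0$ above the order of every derivative appearing in $\Delta$. For fixed $p$ and $t$, the vector $(d(t),\dots,d^{(n-1)}(t))$ is an invertible linear function of its initial value. Hence $\vartheta\mapsto\Delta(\mathbf d_\vartheta(k\delta))$ is a nonzero analytic function, and its zero set is null. ∎

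For a single input, the test reduces to the classical condition for linearization by a change of state coordinates [17].

**Corollary 13.** Let $\dot x=f(x)+g(x)(u+d)$, with scalar $u$ and $d$, satisfy Assumptions 1 and 3, and let $\delta>0$. Two exosystem signals that are aliases exist if and only if, near every point, the plant has the form $\dot z=Az+c+b(u+d)$ in some analytic coordinates, with constant $A,b,c$.

*Proof.* In such coordinates all $M_k$ vanish, so the plant is not modulating and Theorem 8 gives aliases.

Conversely, if aliases exist, the plant is not modulating by Theorem 12. All elements of $\mathcal W$ are then independent of $\mathbf d$, so (2) gives $[g,\mathcal W]=0$ and $\mathcal D=\mathrm{ad}_f$ on $\mathcal W$. The center of $\mathcal W$ contains $g$ and is closed under $\mathcal D$, so $\mathcal W$ is abelian. A local frame from $\mathcal W$ defines coordinates in which every element of $\mathcal W$ is constant. Since $[f,\mathcal W]\subset\mathcal W$, the drift is affine in these coordinates. ∎

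**Remark 14.** If $F=gM$ for a constant matrix $M$ and the plant is modulating, the feedforward $-Md(t)$ cancels the disturbance exactly once Algorithm 1 stops, including between samples. If the actuator can be updated only once per period, apply the results with period $(n_x+3)\delta$ and place the switching times in successive periods. Small random perturbations of the levels and of the update clock then suffice, at the cost of a factor $n_x+3$ in time.

**Remark 15.** For $n_x=r=1$ and inputs chosen independently of the measurements, the count $2n+1$ is within one of optimal. With fewer than $2n$ intervals, the analytic map from $\vartheta\in\mathbb R^{2n}$ to the samples has locally constant rank below $2n$ outside a null set. Almost every signal of order $n$ then shares its samples with a continuum of others.

## VI. Examples

### A. Powered Descent

The lander of [2] has inertia $J=\operatorname{diag}(13600,13600,19150)\ \mathrm{kg\,m^2}$. Its angular velocity obeys a closed equation. With the commanded angular acceleration as input,

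$$\dot\omega=\mu\,(-\omega_2\omega_3,\ \omega_1\omega_3,\ 0)^\top+u+d,\qquad\mu=5550/13600.$$

The drift preserves $\|\omega\|$ and the system is fully actuated, so both assumptions hold. The disturbance is matched, $M_0=0$, and

$$\mathsf Ac=\mu\,(-c_2\omega_3-c_3\omega_2,\ \ c_1\omega_3+c_3\omega_1,\ \ 0)^\top.$$

The equation $M_1c=0$ says that this field is constant, which forces $c=0$. The subsystem is therefore modulating with $\nu=1$. A rotational disturbance of order $n$ is almost surely identified from $4n+1$ intervals of angular velocity data, at any sampling period. The three rotational modes in [2] require 13 intervals.

The translational channels behave differently. Position enters no equation, and velocity enters only the position equation. Adding $\rho\cos(2\pi t/\delta)$ to a translational acceleration changes the position by $\rho(\delta/2\pi)^2(1-\cos(2\pi t/\delta))$. This change and its derivative vanish at every sampling instant. No controller using only the samples can detect it, however large $\rho$ is.

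### B. Limits of the Results

Each plant below satisfies Assumptions 1 and 3. The coordinate vector fields are denoted by $e_1,e_2$.

*Fixed switching times do not suffice.* The plant $\dot x_1=u+d$, $\dot x_2=x_1^2$ is modulating, since $M_1=-2e_2$. Suppose that, on each interval, the input lies in a fixed finite-dimensional space of waveforms. Choose a nonzero $\delta$-periodic trigonometric polynomial $\sigma$ with $\sigma(0)=0$ that is orthogonal on $[0,\delta]$ to the constants and to the primitives of all these waveforms. Under $d=\pm\dot\sigma$, the increment of $x_2$ is

$$\int_0^\delta\big(x_1(k\delta)+U(t)\pm\sigma(t)\big)^2dt,\qquad U(t)=\int_0^tu(k\delta+s)\,ds.$$

Neither this increment nor that of $x_1$ depends on the sign. Thus no fixed multirate hold identifies all exosystem signals for this plant.

*Channels must be tested jointly.* Consider

$$\dot x_1=u_1+d_1,\qquad\dot x_2=x_1+\sin x_2+u_2+d_2.$$

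For any fixed direction $c\neq0$, one of the fields $\mathsf Ac$ and $\mathsf A^2c$ is nonconstant. So a disturbance confined to a known direction is identifiable. However, adding $(\dot\sigma,-\sigma)$ to $d$, with $\sigma=\sin(2\pi t/\delta)$, only replaces $x_1$ by $x_1+\sigma$. Every sample is unchanged.

*The exceptional set in Theorem 12(III) is needed.* With $h=\operatorname{sech}$, consider

$$\dot x_1=1+x_2h(x_1)+d_2,\qquad\dot x_2=u+d_1.$$

The first nonzero Markov parameter of channel 1 occurs at $k=3$ and equals $(h'^2-hh'')e_1=h^4e_1$. That of channel 2 occurs at $k=1$ and equals $-h'e_1$. For a nonzero solution of (4), the first equation containing a nonzero term would give a linear relation between $h^4$ and $h'$. No such relation exists, so the plant is modulating.

When $d_2\equiv-1$, however, $y=\sinh x_1$ satisfies $\ddot y=u+d_1$. The signals $(0,-1)$ and $(\cos(2\pi t/\delta),-1)$ are therefore aliases.

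## VII. Conclusion

For the analytic, strongly accessible plants considered here, with one disturbance channel or bracket-matched channels, aliasing of an unknown exosystem occurs either at every sampling period or at none. Left invertibility of the bracket system (3) decides which. In the second case, small random perturbations of the actuation almost surely identify the disturbance from finitely many samples of one trajectory.

These results describe what the data determine when the model is exact. The consistency test in Algorithm 1 is nonconvex, and we give no complexity bound for it. We also give no uniform bound on the stability constants, and no guarantee that the state stays in a prescribed funnel during probing. Quantifying how the noise sensitivity grows with frequency is a natural next step.

## References

[1] S. Talebi, S. Alemzadeh, N. Rahimi and M. Mesbahi, "On Regularizability and its Application to Online Control of Unstable LTI Systems," arXiv:2006.00125.

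[2] N. Rahimi and M. Mesbahi, "Data-Guided Regulator for Adaptive Nonlinear Control," arXiv:2311.12230.

[3] Z. Yue et al., "Inverse Problems for Matrix Exponential in System Identification: System Aliasing," arXiv:1605.06973.

[4] Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves and Y. Yuan, "A Sampling Theorem for Exact Identification of Continuous-time Nonlinear Dynamical Systems," arXiv:2204.14021.

[5] E. D. Sontag, Y. Wang and A. Megretski, "Input Classes for Identification of Bilinear Systems," arXiv:math/0610633.

[6] A. Martinelli, "Nonlinear Unknown Input Observability and Unknown Input Reconstruction: The General Analytical Solution," arXiv:2201.07610.

[7] C. He and J. Huang, "A Canonical Internal Model for Disturbance Rejection for a Class of Nonlinear Systems Subject to Trigonometric-Polynomial Disturbances," arXiv:2601.09471.

[8] H. S. Shapiro and R. A. Silverman, "Alias-Free Sampling of Random Noise," *J. SIAM*, Vol. 8, 1960.

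[9] D. Aeyels, "Generic Observability of Differentiable Systems," *SIAM J. Control Optim.*, Vol. 19, 1981.

[10] E. D. Sontag, "For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification," *J. Nonlinear Sci.*, Vol. 12, 2002.

[11] Y. Kurylev, M. Lassas and G. Uhlmann, "Inverse Problems for Lorentzian Manifolds and Non-linear Hyperbolic Equations," *Invent. Math.*, Vol. 212, 2018.

[12] H. J. Sussmann and V. Jurdjevic, "Controllability of Nonlinear Systems," *J. Differential Equations*, Vol. 12, 1972.

[13] M. K. Sain and J. L. Massey, "Invertibility of Linear Time-Invariant Dynamical Systems," *IEEE Trans. Automat. Control*, Vol. 14, 1969.

[14] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed., Springer, 1985.

[15] A. J. Krener, "A Generalization of Chow's Theorem and the Bang-Bang Theorem to Nonlinear Control Problems," *SIAM J. Control*, Vol. 12, 1974.

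[16] H. J. Sussmann, "Existence and Uniqueness of Minimal Realizations of Nonlinear Systems," *Math. Systems Theory*, Vol. 10, 1977.

[17] A. J. Krener, "On the Equivalence of Control Systems and the Linearization of Nonlinear Systems," *SIAM J. Control*, Vol. 11, 1973.
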